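\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Beyond Ellipsoids: Minimax Conditional Coverage\\
for Multivariate Standardized Residuals}
\author{Claude}
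\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction with Mahalanobis-standardized residuals is known to achieve
conditional coverage asymptotically in the multivariate location--scatter model.
We determine how fast convex prediction sets can achieve it. Let the mean, the
log-determinant of the covariance and the shape of the covariance have H\"older
smoothness $\beta_f$, $\beta_\ell$ and $\beta_H$ in $d$ features. Let the noise have
a finite fourth moment and an unknown bounded density, possibly skewed and
discontinuous. For responses of dimension $k\ge4$ and coverage levels above $1/2$,
the minimax conditional coverage error is of order
\[
n^{-\beta_\ell/(2\beta_\ell+d)}+n^{-2\beta_f/(2\beta_f+d)}+n^{-2\beta_H/(2\beta_H+d)}.
\]
Thus only the determinant enters at first order. We attain this rate by replacing the
Euclidean ball in the score with a small random convex perturbation of it. The
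probability of an affine image of this body is a smooth function of the affine map,
even when the noise density is not smooth. We also prove that the Mahalanobis score
cannot attain the rate, that no ellipsoidal method can in general, and that the rate
fails for scalar responses. For $k=3$ our upper bound is within a factor $n^{o(1)}$
of optimal. For $k=2$ it improves on first-order rates but leaves a gap.
\end{abstract}

\section{Introduction}

Conformal prediction turns any fitted model into prediction sets with finite-sample
marginal coverage \citep{vovk2005}. Coverage given the features cannot be guaranteed
in a useful way without assumptions \citep{lei2014,barber2021}. One therefore asks
under which models, and how quickly, it can be approached.

For a response $Y\in\R^k$, \citet{braun2025} whiten the residual with an estimated
mean $\hat f(X)$ and covariance $\hat\Sigma(X)$ and use its Euclidean norm as the
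score. Their main guarantee (Proposition~2.2) concerns the model
\begin{equation}\label{eq:model}
Y=f(X)+\Sigma(X)^{1/2}W,\qquad W\text{ independent of }X,\quad
\E W=0,\quad \E WW^\top=I_k .
\end{equation}
It states that conditional coverage tends to the nominal level if the response is
bounded, the eigenvalues of $\Sigma$ are bounded below, the estimators converge
uniformly, and $\|W\|^2$ has a Lipschitz, strictly increasing distribution function.
The underlying bound involves the square root of the estimation error. Later
analyses of learned scores, reviewed below, give bounds that are linear in this error.

In this paper we show that the error can be made quadratic in everything except the
determinant of $\hat\Sigma$, and that convex sets can do no better. An estimation
error acts on the whitened prediction set as an affine map close to the identity.
If that set has the largest probability among its affine images of equal volume,
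then volume-preserving errors should have no first-order effect. This reasoning
needs the probability to be twice differentiable in the affine map, which fails for
ellipsoids when the noise density is rough. Our main technical step is to construct a
random convex body, as close to a ball as desired, for which it holds almost surely
for any given bounded density when $k\ge4$.

Table~\ref{tab:rates} shows the resulting separation between three families of
prediction sets.

\begin{table}[ht]
\centering
\caption{Worst-case average conditional coverage error for bounded noise densities,
when the mean and the shape have smoothness $\beta$. The last column bounds the total
error for $d=4$, $\beta=1$, $\beta_\ell=4$.}
\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Prediction sets & Term due to mean and shape & Example\\
\midrule
Mahalanobis ellipsoids, any radius (Prop.~\ref{prop:mah})
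 & $\gtrsim n^{-\beta/(2\beta+d)}$ & $\gtrsim n^{-1/6}$\\
All ellipsoids (Prop.~\ref{prop:ell})
 & $\gtrsim n^{-\beta/(\beta+d)}$ & $\gtrsim n^{-1/5}$\\
All convex sets, $k\ge4$ (Thm.~\ref{thm:main})
 & $\asymp n^{-2\beta/(2\beta+d)}$ & $\asymp n^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Summary of contributions.} Working in model \eqref{eq:model}, we:
\begin{itemize}
\item Construct a random convex body that smooths any bounded density, uniformly over
compact sets of affine maps (Proposition~\ref{prop:smooth}).
\item Prove a finite-sample conditional coverage bound for arbitrary estimators. It
needs no bounded response, eigenvalue bound or uniform convergence
(Proposition~\ref{prop:oracle}).
\item Determine the minimax rate over all convex prediction sets for $k\ge4$, both on
average and uniformly over the features (Theorem~\ref{thm:main}).
\item Show that the Mahalanobis score, and more generally every ellipsoidal method,
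can be polynomially slower (Section~\ref{sec:limits}).
\end{itemize}

\paragraph{Related work.}
Conditional coverage is tied to the score being independent of the features.
\citet{plassier2025} and \citet{laplante2026} transform a given score to approach this
property, and the latter bounds the coverage error by Kolmogorov--Smirnov distances
between true and estimated score distributions. \citet{min2026} and
\citet{conrad2026} give non-asymptotic bounds in which the error of a learned score
enters linearly. The closest minimax result is that of \citet{ohn2026}. For
conditional densities that are jointly $\beta$-H\"older with $\beta\ge1$, it gives the
uniform coverage rate $(\log n/n)^{\beta/(2\beta+d)}$ among procedures of roughly
correct volume. These results reach beyond model \eqref{eq:model}, but within it they
yield first-order rates. Our bounds double the exponents of the mean and the shape,
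and allow a discontinuous conditional density.

Several of our ingredients have precedents. For scalar responses with smooth
symmetric noise, \citet{lei2018} showed that an error in the mean has a quadratic
effect on the distribution of absolute residuals. Our alignment step adapts the
minimum volume ellipsoid of \citet{rousseeuw1985}, and \citet{braun2025mv} use volume
minimization to learn conformal sets. Our estimator of the log-determinant is a
regression on a pseudo-outcome with second-order bias, as in \citet{kennedy2023}; see
\citet{wang2008} for the effect of the mean on variance estimation.

The random body is inspired by regularization by noise \citep{catellier2016} and by
the concentration arguments of \citet{shmerkin2018} for random fractal measures. In
our case convexity limits how large the randomness can be at each scale. Convolution
with a ball classically gains $(k+1)/2$ derivatives in $L^2$ \citep{stein1993}, whereas
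we need a gain in the supremum norm. Our lower bounds use the standard hypercube
construction \citep{tsybakov2009}. One of the two Gaussian integrals they involve is
the total convex influence of \citet{de2021}.

\paragraph{Background on conformal prediction.}
Given a score $S$ and $n_2$ calibration pairs not used to construct it, let
$\hat q_\alpha$ be the $\lceil(1-\alpha)(n_2+1)\rceil$-th smallest calibration score,
or $+\infty$ if this rank exceeds $n_2$. For i.i.d.\ data, the set
$C_\alpha(x)=\{y:S(x,y)\le\hat q_\alpha\}$ has marginal coverage at least $1-\alpha$
\citep{lei2018}. We study the conditional coverage error of the realized set,
\[
\Delta(x)=\big|\P\big(Y\in C_\alpha(x)\mid X=x,\ \text{data and auxiliary randomness}\big)
-(1-\alpha)\big|.
\]

\paragraph{Notation.}
Norms are Euclidean or operator norms. We write $\Ball_r$ for the centered ball of
radius $r$ in $\R^k$, $\Sph$ for the unit sphere, $\sigma$ for its surface measure,
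and $\nu$ for the law of $W$. For an affine map $g(w)=b+Aw$, we set
$\det g=|\det A|$, $|g|=\|b\|+\|A-I_k\|$ and $\bar g=2\,\mathrm{id}-g$. The set
$\cG_R$ consists of the maps with $\|b\|,\|A\|,\|A^{-1}\|\le R$. Constants $c,C>0$ may
change from line to line and depend on all fixed parameters. They do not depend on the
sample sizes, on $x$, or on the distribution within the stated class.

\section{Perturbed Standardized Residuals}

\subsection{Method}\label{sec:method}

Let $k\ge2$. We first draw a body $K$, once and independently of the data. Fix a
smooth function $\chi$ with compact support in $(-1,2)^k$ and equal to $1$ on
$[0,1]^k$. For $j\ge0$ and $m\in\mathbb Z^k$, draw $(a_{j,m},b_{j,m})\in\R\times\R^k$.
All coordinates are i.i.d., with a fixed $C^\infty$ density on $\R$ supported in
$[-1,1]$. With $\eta_j=\kappa(1+j)^{-3}4^{-j}$, set
\begin{equation}\label{eq:body}
\rho(u)=1+\sum_{j\ge0}\eta_j\sum_{m\in\mathbb Z^k}\chi(2^ju-m)
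\big(a_{j,m}+\langle b_{j,m},2^ju-m\rangle\big),
\end{equation}
and define
\[
\|w\|_K=\frac{\|w\|}{\rho(w/\|w\|)},\qquad K=\{w:\|w\|_K\le1\}.
\]
At most $3^k$ terms of each level $j$ are nonzero at any point. The series therefore
converges in $C^2$, and all its partial sums have $C^2$ norm $O(\kappa)$. In
particular, the Hessian of $\|\cdot\|_K^2$ is $2I_k+O(\kappa)$ away from the origin.
We fix any $\kappa>0$ small enough that $K$ is always convex and the partial sums are
at most $1/10$ in absolute value.

The data are split into a training set $\cD_1$ and two further sets $\cD_2,\cD_3$ of
size $n_2\ge3$ each.
\begin{enumerate}
\item \emph{Standardize.} Fit $\hat f$ and a positive definite $\hat\Sigma$ on $\cD_1$.
Put $\hat U(x,y)=\hat\Sigma(x)^{-1/2}(y-\hat f(x))$.
\item \emph{Align.} Consider the grid of invertible affine maps whose coefficients lie
in $n_2^{-1}\mathbb Z\cap[-n_2,n_2]$. Among the grid maps $g$ for which $gK$ contains
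at least a fraction $1-\alpha$ of the residuals $\hat U(X_i,Y_i)$ of $\cD_2$, let
$\hat g$ minimize $\det g$. If there is none, take the identity.
\item \emph{Calibrate.} Compute $\hat q_\alpha$ on $\cD_3$ for the score
$S_K(x,y)=\|\hat g^{-1}(\hat U(x,y))\|_K$.
\end{enumerate}
The resulting set
$C_\alpha(x)=\hat f(x)+\hat\Sigma(x)^{1/2}\,\hat g(\hat q_\alpha K)$ is convex, and its
marginal coverage holds whether or not \eqref{eq:model} does. Taking $K=\Ball_1$ and
$\hat g=\mathrm{id}$ recovers the Mahalanobis score.

\subsection{Theoretical guarantees}

We assume that $W$ has a density $p$ such that, for some $s\in[0,1]$ and $L\ge1$,
\begin{equation}\label{eq:noise}
p(w)\le L,\qquad |p(w)-p(w')|\le L\|w-w'\|^s\qquad\text{for all }w\ne w'.
\end{equation}
The main case is $s=0$, where \eqref{eq:noise} only says that $p$ is bounded. It
includes uniform and exponential noise. We fix an exponent
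\begin{equation}\label{eq:gamma}
\gamma\in[1,2]\qquad\text{with}\qquad \gamma<\gamma_*:=s+\frac{k+1}{2}.
\end{equation}
Thus $\gamma=2$ is always allowed when $k\ge4$. The method uses neither $s$ nor
$\gamma$. All results are proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:smooth}
Let $k\ge2$ and $R\ge1$. For every density satisfying \eqref{eq:noise} there is a
random variable $\Lambda\ge1$, a function of the coefficients in \eqref{eq:body}, such
that $\E\Lambda\le C$ and
\[
\big|\nu(hgK)+\nu(\bar hgK)-2\nu(gK)\big|\le\Lambda|h|^\gamma
\qquad\text{for all }g\in\cG_R\text{ and all affine }h\text{ with }|h|\le\tfrac12 .
\]
\end{proposition}

Uniformity in $g$ matters because the alignment step selects $g$ as a function of $p$.
For a fixed body, a density could jump across the selected boundary, and the second
difference would then be of order $|h|$.

To state the coverage bound, we separate the error in the determinant from the
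overall estimation error:
\begin{align*}
\tau(x)&=\tfrac12\big|\log\det\hat\Sigma(x)-\log\det\Sigma(x)\big|,\\
\delta(x)&=\|\Sigma(x)^{-1/2}(\hat f(x)-f(x))\|
+\|\Sigma(x)^{-1/2}\hat\Sigma(x)^{1/2}-I_k\|.
\end{align*}

\begin{proposition}\label{prop:oracle}
Assume \eqref{eq:model}, \eqref{eq:noise} and \eqref{eq:gamma}, with $k\ge2$ and
$\alpha\in(0,1)$. Let $\Lambda$ be given by Proposition~\ref{prop:smooth} for a
sufficiently large $R=R(k,\alpha,L)$, and put
\[
e(x)=\min\{1,\tau(x)+\Lambda\delta(x)^\gamma\},\qquad
\eps=\E_X[e(X)]+\sqrt{\frac{\log n_2}{n_2}} .
\]
Given $\cD_1$ and the coefficients in \eqref{eq:body}, the following hold with
probability at least $1-n_2^{-2}$, simultaneously for all $x$.
\begin{enumerate}
\item[(i)] $\Delta(x)\le C\,(e(x)+\eps)$.
\item[(ii)] If moreover $\eps\le c$ and $p\ge p_0>0$ on $\Ball_C$, then
\[
\vol C_\alpha(x)\le\Big(\frac{\max_\Sph\rho}{\min_\Sph\rho}\Big)^k
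\exp\big(\tau(x)+C\eps/p_0\big)\,V^*(x),
\]
where $V^*(x)$ is the infimum of the volumes of the ellipsoids with conditional
coverage at least $1-\alpha$ at $x$.
\end{enumerate}
\end{proposition}

In particular, $\Delta(X)\to0$ in probability as soon as $n_2\to\infty$ and
$\delta(X)\to0$ in probability. The first factor in (ii) is $1+O(\kappa)$, so the
perturbation costs little in volume.

\subsection{Learning the local variance}\label{sec:learning}

Proposition~\ref{prop:oracle} suggests treating the determinant separately. Write
\[
\log\Sigma(x)=\frac{\ell(x)}{k}I_k+H(x),\qquad \ell=\log\det\Sigma,\qquad \tr H=0,
\]
and call $H$ the shape. Let $\mathcal P$ be the class of distributions satisfying
\eqref{eq:model} and \eqref{eq:noise} for which $\E\|W\|^4\le L$, $X$ has a density on
$[0,1]^d$ with values in $[1/L,L]$, and $f$, $\ell$ and $H$ have H\"older norms at most
$L$ of respective orders $\beta_f,\beta_\ell,\beta_H>0$. For a procedure based on $n$
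observations in total, define
\[
\cR_1=\sup_{\mathcal P}\E\|\Delta\|_{L^1(\P_X)},\qquad
\cR_\infty=\sup_{\mathcal P}\E\|\Delta\|_{L^\infty(\P_X)} .
\]
We also write $r_n(\beta)=n^{-\beta/(2\beta+d)}$ and
\[
\Psi_\gamma(n)=r_n(\beta_\ell)+r_n(\beta_f)^\gamma+r_n(\beta_H)^\gamma .
\]

We fit a preliminary mean and covariance, and then regress their Gaussian negative
log-likelihood on $X$. After normalization, its conditional expectation is $\ell(X)$
plus a quadratic error. This gives an accurate determinant even when the shape is
rough. Appendix~\ref{app:learning} specifies the estimators, with one version for each
risk.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and let $n$ be sufficiently large.
\begin{enumerate}
\item[(i)] For $\alpha\in(0,1)$ and $\gamma$ as in \eqref{eq:gamma}, the method of
Section~\ref{sec:method} with the two versions of these estimators satisfies,
respectively,
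\[
\cR_1\le C\,\Psi_\gamma(n),\qquad \cR_\infty\le C\,\Psi_\gamma(n/\log n).
\]
\item[(ii)] For $\alpha\in(0,1/2)$ and $L$ sufficiently large, every possibly randomized
procedure with convex values satisfies
\[
\cR_1\ge c\,\Psi_2(n),\qquad \cR_\infty\ge c\,\Psi_2(n/\log n).
\]
This holds even if $W$ is known to be standard Gaussian.
\end{enumerate}
Hence, under the conditions of (ii), $\Psi_2(n)$ and $\Psi_2(n/\log n)$ are the minimax
rates over convex sets for every $k\ge4$, with no smoothness assumption on the noise
density. The same is true for $k=3$ if $s>0$, and for $k=2$ if $s>1/2$.
\end{theorem}

\begin{remark}
The lower bound allows unbounded sets and does not require marginal validity. Some
restriction such as convexity is needed, because a union of fine stripes can have
almost exact coverage without using any data \citep[see][Section~4]{ohn2026}.
\end{remark}

\section{Limits of ellipsoidal sets}\label{sec:limits}

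A user of the Mahalanobis score might prefer to keep it and only recalibrate its
radius locally. Rectification, the probability integral transform and localized
calibration all do this \citep{plassier2025,laplante2026,conrad2026}. Our next result
shows that every such correction leaves a first-order error. In this section $L$ and
$n$ are sufficiently large.

\begin{proposition}\label{prop:mah}
Let $k\ge2$ and $\alpha\in(0,1)$. Consider sets
$\{y:\|\hat\Sigma(x)^{-1/2}(y-\hat f(x))\|\le\hat q(x)\}$, where the estimators are
consistent in the sense that $\sup_{\mathcal P}\E\min\{1,\delta(X)\}\to0$, and
$\hat q(x)\in[0,\infty]$ is any function of $x$, the data and auxiliary randomness.
Then $\cR_1\ge c\,\Psi_1(n)$.
\end{proposition}

One could also keep the alignment step and take $K$ to be a ball, or fit ellipsoids in
some entirely different way. For bounded noise densities this is still not enough.

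\begin{proposition}\label{prop:ell}
Let $k\ge1$, $s=0$ and $\alpha\in(0,1/2)$. Put $\beta=\max(\beta_f,\beta_H)$ if $k\ge2$,
and $\beta=\beta_f$ if $k=1$. Every possibly randomized procedure whose values are
ellipsoids satisfies $\cR_1\ge c\,n^{-\beta/(\beta+d)}$.
\end{proposition}

If $\beta_f=\beta_H<d$ and $\beta_\ell$ is large enough, this exceeds $\Psi_2(n)$ by a
power of $n$. For $k=1$, every convex set is a limit of bounded intervals, so the proof
applies to all convex sets. The rate of Theorem~\ref{thm:main} for bounded densities
is therefore specific to multivariate responses.

\section{Conclusions}

We have identified the optimal rate of conditional coverage for convex sets in the
location--scatter model with $k\ge4$. It is first order in the determinant and second
order in the mean and the shape, and attaining it for all bounded noise densities
requires sets other than ellipsoids.

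Our results have several limitations. For $s=0$ we reach every exponent $\gamma<2$ when
$k=3$, but only $\gamma<3/2$ when $k=2$, and the exact rates in these two cases remain
open. Unlike \citet{braun2025}, we require $W$ to have a density, and our alignment
depends on $\alpha$. The constants deteriorate as $\kappa\to0$. The grid search is
polynomial in $n_2$ only for fixed $k$, and we have not evaluated the method
empirically.

\begin{thebibliography}{99}\small
\bibitem[Barber et~al.(2021)]{barber2021}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. The limits of
distribution-free conditional predictive inference. \emph{Inf. Inference} 10, 2021.
\bibitem[Braun et~al.(2025a)]{braun2025}
S.~Braun, E.~Berta, M.~I. Jordan and F.~Bach. Multivariate standardized residuals for
conformal prediction. arXiv:2507.20941, 2025.
\bibitem[Braun et~al.(2025b)]{braun2025mv}
S.~Braun, L.~Aolaritei, M.~I. Jordan and F.~Bach. Minimum volume conformal sets for
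multivariate regression. arXiv:2503.19068, 2025.
\bibitem[Catellier and Gubinelli(2016)]{catellier2016}
R.~Catellier and M.~Gubinelli. Averaging along irregular curves and regularisation of
ODEs. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem[Conrad et~al.(2026)]{conrad2026}
A.~Conrad, R.~Isaev, D.~Belomestny, E.~Moulines and S.~Samsonov. Beyond marginal
validity: finite-sample guarantees for localized conformal prediction.
arXiv:2608.06206, 2026.
\bibitem[De et~al.(2021)]{de2021}
A.~De, S.~Nadimpalli and R.~A. Servedio. Convex influences. arXiv:2109.03107, 2021.
\bibitem[Kennedy(2023)]{kennedy2023}
E.~H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal
effects. \emph{Electron. J. Stat.} 17, 2023.
\bibitem[Laplante(2026)]{laplante2026}
F.~Laplante. A post-processing conformal prediction approach for conditional coverage
via pivotal scores. arXiv:2605.25852, 2026.
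\bibitem[Lei et~al.(2018)]{lei2018}
J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani and L.~Wasserman. Distribution-free
predictive inference for regression. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem[Lei and Wasserman(2014)]{lei2014}
J.~Lei and L.~Wasserman. Distribution-free prediction bands for non-parametric
regression. \emph{J. R. Stat. Soc. B} 76, 2014.
\bibitem[Min et~al.(2026)]{min2026}
Y.~Min, L.~Peng and C.~Zou. A unified theory of conditional coverage in conformal
prediction with applications. arXiv:2605.11602, 2026.
\bibitem[Ohn(2026)]{ohn2026}
I.~Ohn. Coverage and shape of conformal highest-density sets: a minimax theory.
arXiv:2611.11909, 2026.
\bibitem[Plassier et~al.(2025)]{plassier2025}
V.~Plassier et al. Rectifying conformity scores for better conditional coverage.
\emph{ICML}, 2025.
\bibitem[Rousseeuw(1985)]{rousseeuw1985}
P.~J. Rousseeuw. Multivariate estimation with high breakdown point. In
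\emph{Mathematical Statistics and Applications}, Vol.~B. Reidel, 1985.
\bibitem[Shmerkin and Suomala(2018)]{shmerkin2018}
P.~Shmerkin and V.~Suomala. Spatially independent martingales, intersections, and
applications. \emph{Mem. Amer. Math. Soc.} 251, 2018.
\bibitem[Stein(1993)]{stein1993}
E.~M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}.
Springer, 2005.
\bibitem[Wang et~al.(2008)]{wang2008}
L.~Wang, L.~D. Brown, T.~T. Cai and M.~Levine. Effect of mean on variance function
estimation in nonparametric regression. \emph{Ann. Statist.} 36, 2008.
\end{thebibliography}

\appendix
\renewcommand{\thesection}{\Roman{section}}

\section{Learning the covariance matrix}\label{app:learning}

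We use standard piecewise polynomial regression. We include its analysis because our
responses are biased. Given $N$ pairs $(X_i,Z_i)$, a smoothness $\beta$ and a bound
$L'$, partition $[0,1]^d$ into cubes of side $h=1/\lfloor N^{1/(2\beta+d)}\rfloor$.
The \emph{first version} fits a least squares polynomial of degree
$\lceil\beta\rceil-1$ on each cube and clips it to $[-L',L']$. It returns $0$ if the
fit is not unique. The \emph{second version} splits the sample into
$2\lceil8\log N\rceil+1$ equal blocks and takes the pointwise median of the
first-version estimators computed on the blocks.

\begin{lemma}\label{lem:reg}
Suppose that $X$ has a density with values in $[1/L,L]$, that $\E[Z^2\mid X]\le C$, and
that $\E[Z\mid X]=\phi(X)+b(X)$, where $\phi$ has $\beta$-H\"older norm at most $L'$.
On each cube $I$, the first version satisfies
\[
\E\sup_I|\hat\phi-\phi|^2\le C\big(r_N(\beta)+b_I\big)^2,\qquad
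b_I=\E\big[|b(X)|\,\big|\,X\in I\big].
\]
The second version satisfies
$\|\hat\phi-\phi\|_\infty\le C(r_{N/\log N}(\beta)+\|b\|_\infty)$ with probability at
least $1-1/N$.
\end{lemma}

\begin{proof}
Let $v(x)$ be the vector of monomials in the coordinates that map $I$ to the unit cube,
with $v=0$ outside $I$. The matrix $\Gamma=(Nh^d)^{-1}\sum_iv(X_i)v(X_i)^\top$ satisfies
$\E\Gamma\succeq c\,\mathrm{Id}$ and $\E\|\Gamma-\E\Gamma\|^2\le C/(Nh^d)$. Hence
$\Gamma\succeq(c/2)\mathrm{Id}$ outside an event of probability $C/(Nh^d)$, on which the
clipped error is at most $2L'$.

Let $\pi$ be the Taylor polynomial of $\phi$ at the center of $I$, so that
$|\phi-\pi|\le Ch^\beta$ on $I$. When $\Gamma\succeq(c/2)\mathrm{Id}$, the error on $I$
is at most $C(h^\beta+\|\xi\|)$, where $\xi=(Nh^d)^{-1}\sum_iv(X_i)(Z_i-\pi(X_i))$.
The first claim follows from $\|\E\xi\|\le C(h^\beta+b_I)$ and
$\E\|\xi-\E\xi\|^2\le C/(Nh^d)$.

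By Markov's inequality, each block satisfies the second bound on a given cube with
probability at least $3/4$. By Hoeffding's inequality, a majority of the blocks do so
with probability at least $1-N^{-2}$. There are at most $N$ cubes.
\end{proof}

Split the $n$ observations into five parts of size $\lfloor n/5\rfloor$. The last two
are $\cD_2$ and $\cD_3$. Choose a constant $L'$ that bounds the H\"older norms of $f$,
$\ell$ and $\Sigma=\exp(\ell I_k/k+H)$ over $\mathcal P$, the last being of order
$\min(\beta_\ell,\beta_H)$. Take it large enough that the eigenvalues of $\Sigma$ lie in
$[1/L',L']$. The first three parts are used as follows.
\begin{enumerate}
\item Regress the coordinates of $Y$ on $X$ with smoothness $\beta_f$, giving $\hat f$.
\item Regress the entries of $(Y-\hat f(X))(Y-\hat f(X))^\top$ on $X$ with smoothness
$\min(\beta_\ell,\beta_H)$. Clip the eigenvalues to $[1/L',L']$, giving $\tilde\Sigma$.
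\item Regress
$Z=\log\det\tilde\Sigma(X)+\|\tilde\Sigma(X)^{-1/2}(Y-\hat f(X))\|^2-k$ on $X$ with
smoothness $\beta_\ell$, giving $\hat\ell$. Set
$\hat\Sigma=\exp\big((\hat\ell-\log\det\tilde\Sigma)/k\big)\,\tilde\Sigma$.
\end{enumerate}

\begin{lemma}\label{lem:est}
Uniformly over $\mathcal P$, the first version gives $\sup_x\E\tau(x)\le C\Psi_2(n)$ and
$\sup_x\E\delta(x)^2\le C\Psi_1(n)^2$. The second gives
$\|\tau\|_\infty\le C\Psi_2(n/\log n)$ and $\|\delta\|_\infty\le C\Psi_1(n/\log n)$ with
probability at least $1-C/n$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:reg} at each stage, conditionally on the earlier ones. The
responses have bounded conditional second moments because $\E\|W\|^4\le L$.

Stage 1 has no bias. Stage 2 has bias $(\hat f-f)(\hat f-f)^\top$. This is bounded, so
$\E b_I^2\le C\,\E b_I\le Cr_n(\beta_f)^2$. Clipping eigenvalues is a Frobenius
projection onto a convex set containing $\Sigma(x)$. For the first version we obtain
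\[
\sup_x\E\big[\|\hat f(x)-f(x)\|^2+\|\tilde\Sigma(x)-\Sigma(x)\|^2\big]\le C\Psi_1(n)^2 .
\]
In stage 3, $\E[Z\mid X]=\ell(X)+b(X)$ with
\[
b=\tr(\tilde\Sigma^{-1}\Sigma)-k-\log\det(\tilde\Sigma^{-1}\Sigma)
+\|\tilde\Sigma^{-1/2}(\hat f-f)\|^2 .
\]
On compact subsets of $(0,\infty)$ we have $0\le z-1-\log z\le C(z-1)^2$. Hence
$0\le b\le C(\|\tilde\Sigma-\Sigma\|^2+\|\hat f-f\|^2)$. It follows that
\[
\E|\hat\ell(x)-\ell(x)|\le C\big(r_n(\beta_\ell)+\Psi_1(n)^2\big)\le C\Psi_2(n),\qquad
\E|\hat\ell(x)-\ell(x)|^2\le C\Psi_1(n)^2 .
\]
To conclude, note that $\tau=|\hat\ell-\ell|/2$ and
$\delta\le C(\|\hat f-f\|+\|\tilde\Sigma-\Sigma\|+|\hat\ell-\ell|)$. For the second
version, use the same pointwise inequalities on the intersection of the finitely many
events given by Lemma~\ref{lem:reg}.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Smoothing by the random body}

Let $\rho_J$ be defined by \eqref{eq:body} with the sum restricted to $j\le J$. The main
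estimate shows that a function oscillating in the radial direction has a small
integral over the random boundary.

\begin{lemma}\label{lem:key}
Let $k\ge2$, $J\ge1$ and $\lambda=2^J$. Let $F:\Sph\times\R\to[-1,1]$ be measurable and
nonrandom. Suppose that each $F(u,\cdot)$ is a Schwartz function whose Fourier
transform is supported in $\{\lambda/2\le|t|\le2\lambda\}$. For all $\epsilon\in(0,1)$
and $N\ge1$ there is a constant $C$, independent of $F$ and $J$, such that
\[
\P\Big(\Big|\int_\Sph F(u,\rho_J(u))\,d\sigma(u)\Big|>C\lambda^{-(k-1)/2+\epsilon}\Big)
\le C\lambda^{-N}.
\]
\end{lemma}

\begin{proof}
Partition $\Sph$ into $2k$ pieces according to the index and the sign of a largest
coordinate. The pieces are treated identically, so we assume that $F(u,\cdot)=0$ unless
$u_k\ge k^{-1/2}$. There we use the coordinates $u'=(u_1,\dots,u_{k-1})$, for which
$d\sigma=du'/u_k$.

Let $j_*=\lfloor(1-\epsilon/k)J/2\rfloor$. Then
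\begin{equation}\label{eq:mu}
\lambda\eta_j\ge c\lambda^{\epsilon/(2k)}\qquad\text{for all }j\le j_* .
\end{equation}
The cubes of level $j$ are the sets $2^{-j}(m+[0,1)^k)$. We reserve the letter $Q$ for
cubes of level $j_*$ and put $Z_Q=\int_{\Sph\cap Q}F(u,\rho_J(u))\,d\sigma$. Let $\cF_j$
be generated by the coefficients of levels strictly below $j$.

Divide the cubes of each level $j$ into $4^k$ classes according to $m$ modulo $4$. No
function $\chi(2^{j'}\cdot-\tilde m)$ with $j'\ge j$ is nonzero on two cubes of the same
class. Given $\cF_j$, the restrictions of $\rho_J$ to the cubes of one class thus depend
on disjoint sets of independent coefficients.

\emph{Step 1: a second moment bound at every level.}
We claim that every cube $I$ of level $j\le j_*$ satisfies
\begin{equation}\label{eq:energy}
\sum_{Q\subset I}\E[Z_Q^2\mid\cF_j]\le M_J:=CJ^{3(k-1)}\lambda^{-(k-1)} .
\end{equation}
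Let $m$ be the index of $I$. Freeze all coefficients except $a=a_{j,m}$ and the vector
$b$ of the first $k-1$ coordinates of $b_{j,m}$. Since $\chi(2^ju-m)=1$ on $I$, there we
have
\[
\rho_J(u)=\rho^\circ(u)+\eta_j\big(a+\langle b,2^ju'-m'\rangle\big),
\]
where $\rho^\circ$ does not depend on $(a,b)$. Put
$F^\circ(u',z)=F(u,\rho^\circ(u)+\eta_jz)/u_k$. For $Q\subset I$,
\[
Z_Q=\int_{U_Q}F^\circ\big(u',a+\langle b,2^ju'-m'\rangle\big)\,du',
\]
where $U_Q$ is the projection of $\Sph\cap Q\cap\{u_k\ge k^{-1/2}\}$. The second argument
of $F^\circ$ lies in $[-k,k]$. The sets $U_Q$ are disjoint, so
$\sum_{Q\subset I}\vol U_Q\le2^{-j(k-1)}$.

Fix a real Schwartz function $\varphi$ whose Fourier transform equals $1$ on
$\{1/2\le|t|\le2\}$ and is supported in $\{1/4\le|t|\le4\}$. Let $\mu=\lambda\eta_j$ and
$\varphi_\mu=\mu\varphi(\mu\,\cdot)$. With convolutions taken in $z$, we have
$F^\circ=F^\circ*\varphi_\mu$. Set
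\[
F^\flat=(F^\circ\one_{|z|\le2k})*\varphi_\mu .
\]
For $|z|\le k$, the difference $|F^\circ-F^\flat|$ decays faster than any power of $\mu$.
By \eqref{eq:mu} it is at most $C\lambda^{-k}$. Moreover, $F^\flat(u',\cdot)$ has $L^2$
norm at most $C$, and its Fourier transform vanishes for $|t|<\mu/4$.

Define $Z_Q^\flat$ by replacing $F^\circ$ with $F^\flat$. Plancherel's identity, first in
$a$ and then in $b$, gives
\begin{align*}
\int_{\R^{k-1}}\int_\R|Z_Q^\flat|^2\,da\,db
&=C\int_\R\int_{\R^{k-1}}\Big|\int_{U_Q}\widehat{F^\flat}(u',t)\,
e^{\mathrm i2^jt\langle b,u'\rangle}\,du'\Big|^2db\,dt\\
&=C\int_\R(2^j|t|)^{-(k-1)}\int_{U_Q}|\widehat{F^\flat}(u',t)|^2\,du'\,dt
\;\le\;C(2^j\mu)^{-(k-1)}\vol U_Q .
\end{align*}
The pair $(a,b)$ has a bounded density, and $2^j\mu=\kappa(1+j)^{-3}2^{-j}\lambda$.
Summing over $Q\subset I$ and integrating the frozen coefficients of levels at least $j$
proves \eqref{eq:energy}.

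\emph{Step 2: concentration of the total second moment.}
Let $V_j=\sum_Q\E[Z_Q^2\mid\cF_j]$. Boundedly many cubes of level $0$ meet $\Sph$, so
$V_0\le CM_J$. For $j<j_*$, write
\[
V_{j+1}=\sum_{I\text{ of level }j}T_I,\qquad
T_I=\sum_{Q\subset I}\E[Z_Q^2\mid\cF_{j+1}] .
\]
Applying \eqref{eq:energy} to the children of $I$ gives $0\le T_I\le2^kM_J$. Given
$\cF_j$, the variables $T_I$ of one class are independent, and the conditional means of
all the $T_I$ add up to $V_j$.

By Bernstein's inequality, a sum of independent $[0,B]$-valued variables with total
mean $v$ is at most
\[
v+J\sqrt{2Bv}+BJ^2\le(1+1/J)v+2BJ^3
\]
with probability at least $1-e^{-J^2}$. Applying this to each class shows that
$V_{j+1}\le(1+1/J)V_j+CJ^3M_J$ outside an event of probability $4^ke^{-J^2}$. After at
most $J$ iterations,
\begin{equation}\label{eq:V}
V_{j_*}\le CJ^4M_J\qquad\text{with probability at least }1-4^kJe^{-J^2}.
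\end{equation}

\emph{Step 3: concentration of the integral.}
Use the representation of Step 1 with $I=Q$, and let $\pi$ be the density of $-a$.
Averaging over $a$ replaces $F^\circ$ by $F^\circ*\varphi_\mu*\pi$. For every $i$, the
function $\varphi$ is the $i$-th derivative of a Schwartz function, so
$\|\varphi_\mu*\pi\|_1\le C_i\mu^{-i}$. By \eqref{eq:mu},
\[
\sum_Q\big|\E[Z_Q\mid\cF_{j_*}]\big|\le C\lambda^{-k}.
\]
We also have $|Z_Q|\le C2^{-j_*(k-1)}\le C\lambda^{-(k-1)/2+\epsilon/2}$. Bernstein's
inequality, applied to each class conditionally on $\cF_{j_*}$, now gives
\[
\Big|\sum_QZ_Q\Big|\le
C\Big(\lambda^{-k}+J\sqrt{V_{j_*}}+J^2\lambda^{-(k-1)/2+\epsilon/2}\Big)
\]
outside an event of probability $2\cdot4^ke^{-J^2}$. Together with \eqref{eq:V}, this
proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
\emph{Step 1: decomposition of $\one_K$.}
Let $\vartheta$ be a real even Schwartz function whose Fourier transform equals $1$ on
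$[-1,1]$ and is supported in $[-2,2]$. Put $\psi_0=\one_{(0,\infty)}*\vartheta$ and
$\psi(z)=\psi_0(z)-\psi_0(z/2)$. Then $\psi$ is a Schwartz function with Fourier support
in $\{1/2\le|t|\le2\}$, and
\[
\one_{z>0}=\psi_0(z)+\sum_{J\ge1}\psi(2^Jz)\qquad(z\ne0).
\]
Let $\zeta$ be smooth, supported in $[1/2,3/2]$ and equal to $1$ on $[3/4,5/4]$. In polar
coordinates $w=ru$, almost everywhere and in $L^1$,
\[
\one_K(w)=(1-\zeta(r))\one_{r<1}+\zeta(r)\psi_0(\rho(u)-r)
+\sum_{J\ge1}\zeta(r)\psi\big(2^J(\rho(u)-r)\big).
\]
The first two terms have bounded $C^2$ norms. For $\lambda=2^J$, define
$\phi_J(w)=\zeta(r)\psi(\lambda(\rho_J(u)-r))$. It differs from the $J$-th term of the
series by
\[
\zeta(r)\,\lambda(\rho-\rho_J)\int_0^1
\psi'\big(\lambda(\rho_J+t(\rho-\rho_J)-r)\big)\,dt .
\]
On the annulus $1/2\le r\le3/2$ and for $i\le2$, the $i$-th derivatives in $w$ of
$\rho-\rho_J$ are bounded by $CJ^{-2}\lambda^{i-2}$. Those of the integrand have $L^1$
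norm at most $C\lambda^{i-1}$, as one sees by integrating in $r$ first. By Leibniz's rule
the difference has Sobolev $W^{2,1}$ norm at most $CJ^{-2}$, which is summable. Therefore
$\one_K=\phi_0+\sum_{J\ge1}\phi_J$, where $\phi_0$ is supported in $\Ball_{3/2}$ and
$\|\phi_0\|_{W^{2,1}}\le C$.

Set $G_J(g)=\int p(y)\phi_J(g^{-1}y)\,dy$, so that $\nu(gK)=\sum_{J\ge0}G_J(g)$. Since
$p\le L$, the function $G_0$ has bounded second derivatives on $\cG_{4R}$. For $i\ge1$,
the $i$-th derivatives of $\lambda(\rho_J-r)$ on the annulus are $O(\lambda^i)$. Hence,
for every realization of the coefficients,
\begin{equation}\label{eq:crude}
\sup_{\cG_{4R}}\|D^iG_J\|\le C_i\lambda^i\qquad(i\ge0,\ J\ge1).
\end{equation}

\emph{Step 2: a uniform bound on $G_J$.}
For fixed $g\in\cG_{3R}$ we have $G_J(g)=\int_\Sph F(u,\rho_J(u))\,d\sigma$, where
\[
F(u,z)=\det g\int p(g(ru))\,\zeta(r)\,r^{k-1}\,\psi(\lambda(z-r))\,dr .
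\]
This function has the Fourier support required in Lemma~\ref{lem:key}. By
\eqref{eq:noise} and $\int\psi=0$, it satisfies $|F|\le C\lambda^{-1-s}$. Choose
$\epsilon\in(0,1)$ with $\gamma':=\gamma_*-3\epsilon>\gamma$. The lemma gives
$|G_J(g)|\le C\lambda^{-\gamma_*+\epsilon}$ outside an event of probability
$C\lambda^{-N}$, with $N$ as large as we wish.

Apply this on a net of $\cG_{3R}$ of mesh $c\lambda^{-\gamma_*-1}$, whose size is
polynomial in $\lambda$, and use \eqref{eq:crude} with $i=1$. The same statement follows
for $\sup_{\cG_{3R}}|G_J|$. As this supremum is always at most $C$, the variable
\[
\Lambda_0=1+\sup_{J\ge1}2^{J(\gamma_*-\epsilon)}\sup_{\cG_{3R}}|G_J|
\]
satisfies $\E\Lambda_0\le C+C\sum_J2^{J(\gamma_*-N)}\le C$.

\emph{Step 3: second differences.}
Taylor's formula and the equivalence of norms on polynomials give, on any ball of
radius $a$ in the parameter space and for $i\ge3$,
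\[
\sup\|D^2G_J\|\le C_i\big(a^{-2}\sup|G_J|+a^{i-2}\sup\|D^iG_J\|\big).
\]
Take $a=c\lambda^{-1-\epsilon}$ and $i$ large. With \eqref{eq:crude}, this yields
$\|D^2G_J\|\le C\Lambda_0\lambda^{2-\gamma'}$ on $\cG_{2R}$.

The segment from $\bar hg$ to $hg$ has midpoint $g$ and length at most $C|h|$, and it
lies in $\cG_{2R}$. The second difference in the proposition is therefore at most
\[
C|h|^2+C\Lambda_0\sum_{J\ge1}2^{-J\gamma'}\min\{1,(2^J|h|)^2\}
\le C\Lambda_0|h|^\gamma .
\]
Here we used $\min\{1,z^2\}\le z^\gamma$ and $\gamma'>\gamma$. Take $\Lambda=C\Lambda_0$.
\end{proof}

\subsection{The finite-sample bound}

Write $G(g)=\nu(gK)$, and define
\[
M(v)=\sup\{G(g):\det g=v\},\qquad D(g)=M(\det g)-G(g)\ge0 .
\]
For invertible $h$, put $e(h)=\min\{1,|\log\det h|+\Lambda|h|^\gamma\}$. Recall that $K$
is convex and $\Ball_{1/2}\subset K\subset\Ball_2$. We use four elementary facts.
\begin{enumerate}
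\item[(a)] $M$ is nondecreasing and Lipschitz, because the sets $g(rK)$ increase with $r$
and $p\le L$.
\item[(b)] $G$ is Lipschitz on each $\cG_R$, because
$(1-C|h|)K\subset hK\subset(1+C|h|)K$ for small $|h|$.
\item[(c)] If $G(g)\ge c_0>0$ and $\det g\le v_0$, then $g\in\cG_R$ for some
$R=R(k,L,c_0,v_0)$. Indeed, with $r^2=2k/c_0$, Markov's inequality gives
$\nu(gK\cap\Ball_r)\ge c_0/2$. This set lies in a slab of width $4/\|A^{-1}\|$, which
bounds $\|A^{-1}\|$. The determinant then bounds $\|A\|$, and $\|b\|\le r+2\|A\|$.
\item[(d)] $e(gh^{-1})\le C(e(g)+e(h))$. This is trivial unless $e(g),e(h)<1/4$. In that
case $|g|,|h|\le1/2$, and $|gh^{-1}|\le3(|g|+|h|)$.
\end{enumerate}

\begin{lemma}\label{lem:stable}
For $g,g'\in\cG_R$ and every invertible affine map $h$,
\begin{align}
|G(hg)-G(g)|&\le D(g)+Ce(h),\label{eq:stable}\\
|G(hg')-G(hg)|&\le2|G(g')-G(g)|+Ce(h)
\quad\text{if $gK$ and $g'K$ are nested.}\label{eq:shell}
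\end{align}
\end{lemma}

\begin{proof}
We may assume that $e(h)<1/4$, so that $|h|\le1/2$. If $h$ has linear part $I_k+B$, then
$\det h\cdot\det\bar h=\det(I_k-B^2)$. Hence $|\log\det\bar h|\le Ce(h)$. By (a), both
$G(hg)$ and $G(\bar hg)$ are at most $G(g)+D(g)+Ce(h)$.
Proposition~\ref{prop:smooth} then gives
\[
G(hg)\ge2G(g)-G(\bar hg)-e(h)\ge G(g)-D(g)-Ce(h),
\]
which proves \eqref{eq:stable}.

For \eqref{eq:shell}, suppose that $gK\subset g'K$. The quantities $G(hg')-G(hg)$ and
$G(\bar hg')-G(\bar hg)$ are nonnegative. By Proposition~\ref{prop:smooth}, their sum is
at most $2(G(g')-G(g))+2e(h)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
We may assume that $\eps$ is below a small constant, since (i) is trivial otherwise. In
particular, $n_2$ is large. Define
\[
h_x(u)=\Sigma(x)^{-1/2}\big(\hat f(x)-f(x)+\hat\Sigma(x)^{1/2}u\big).
\]
Then $h_X(\hat U(X,Y))=W$ and $e(h_x)=e(x)$. With $\tilde g(w)=\hat g(\hat q_\alpha w)$,
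the conditional coverage at $x$ is $G(h_x\tilde g)$. The probability that a new residual
falls in $gK$ is $\bar G(g)=\E_XG(h_Xg)$.

The grid has polynomial size in $n_2$. By Hoeffding's inequality, the empirical
frequency of $gK$ on $\cD_2$ is within $C\eps$ of $\bar G(g)$ for every grid map $g$. The
score has a continuous distribution, so the Dvoretzky--Kiefer--Wolfowitz inequality on
$\cD_3$ gives $|\bar G(\tilde g)-(1-\alpha)|\le C\eps$. Both statements hold on an event
of probability at least $1-n_2^{-2}$, on which we now work.

\emph{Step 1: the aligned body has bounded volume.}
Let $R_0=\sqrt{2k/\alpha}$, so that $\nu(\Ball_{R_0})\ge1-\alpha/2$, and let
$r_0=\lceil4R_0+2\rceil$. The set $h_x(r_0K)$ contains $\Ball_{R_0}$ whenever
$|h_x|\le1/2$. Hence $\bar G(r_0\,\mathrm{id})\ge1-\alpha/2-4\eps$. The map
$r_0\,\mathrm{id}$ is thus feasible in the alignment step, and
$\hat v:=\det\hat g\le r_0^k$.

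\emph{Step 2: the aligned body is nearly optimal.}
By (a), there is a constant $C_1$ such that
\begin{equation}\label{eq:onesided}
G(h_x\hat g)\le M(\hat v)+C_1e(x)\qquad\text{for all }x .
\end{equation}
Averaging gives $1-\alpha-C\eps\le\bar G(\hat g)\le M(\hat v)+C\eps$.

Choose $g$ with $\det g=\hat v$ and $D(g)\le\eps$. Then $G(g)\ge(1-\alpha)/2$, so (c)
applies. Multiply the linear part of $g$ by $1-C/n_2$ and round to the grid. This gives a
map $g_1$ within $C/n_2$ of $g$ with $\det g_1<\hat v$. By (a) and (b),
$D(g_1)\le C\eps$ and $G(g_1)\ge M(\hat v)-C\eps$. Averaging \eqref{eq:stable} with
$h=h_X$ yields $\bar G(g_1)\ge M(\hat v)-C\eps$. On the other hand, $g_1$ is not feasible,
by minimality of $\hat v$, so $\bar G(g_1)\le1-\alpha+C\eps$. Altogether,
\begin{equation}\label{eq:near}
|M(\hat v)-(1-\alpha)|+|\bar G(\hat g)-(1-\alpha)|\le C\eps .
\end{equation}

\emph{Step 3: from one feature value to all.}
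Consider the three nonnegative functions
\[
e(x),\qquad M(\hat v)+C_1e(x)-G(h_x\hat g),\qquad |G(h_x\tilde g)-G(h_x\hat g)| .
\]
Since $\hat gK$ and $\tilde gK$ are nested, the last one has mean
$|\bar G(\tilde g)-\bar G(\hat g)|$. By \eqref{eq:near}, all three have mean at most
$C\eps$. There is therefore a point $x_0$ at which all three are at most $C\eps$.

Put $g_2=h_{x_0}\hat g$ and $g_3=h_{x_0}\tilde g$. By (a), \eqref{eq:onesided} and
\eqref{eq:near},
\begin{equation}\label{eq:anchor}
D(g_2)+|G(g_2)-(1-\alpha)|+|G(g_3)-G(g_2)|\le C\eps .
\end{equation}
Fact (c) places $g_2$ in a fixed compact set. Since $G(g_3)<1-\alpha/2$, the set
$g_2(\hat q_\alpha K)$ does not contain $\Ball_{R_0}$. This bounds $\hat q_\alpha$, so (c)
also applies to $g_3$. Thus $g_1,g_2,g_3\in\cG_R$ for some $R=R(k,\alpha,L)$, which is the
radius used to define $\Lambda$.

For any $x$, the map $h=h_xh_{x_0}^{-1}$ satisfies $e(h)\le C(e(x)+\eps)$ by (d). The
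coverage at $x$ is $G(hg_3)$. Lemma~\ref{lem:stable} and \eqref{eq:anchor} now give (i).

\emph{Step 4: volume.}
Suppose that $p\ge p_0$ on a sufficiently large fixed ball. By \eqref{eq:anchor}, the
volumes of $g_2K$ and $g_3K$ differ by at most $C\eps/p_0$. Hence
$\hat q_\alpha^k\le1+C\eps/p_0$.

Let $v^*=\inf\{\det g:G(g)\ge1-\alpha\}$, which is at least $c$. Suppose that
$G(g)\ge1-\alpha$ and $\det g<\hat v$. By (c), dilating $gK$ until the determinant is
$\hat v$ keeps it inside a fixed ball. Hence
$M(\hat v)\ge1-\alpha+cp_0(\hat v-\det g)$. With \eqref{eq:near}, this gives
$\hat v\le v^*(1+C\eps/p_0)$.

Finally,
\[
\vol C_\alpha(x)=\det\Sigma(x)^{1/2}\cdot\det h_x\cdot\hat q_\alpha^k\,\hat v\vol K .
\]
Every ellipsoid is contained in an affine image of $K$ whose volume is larger by a factor
at most $(\max_\Sph\rho/\min_\Sph\rho)^k$. This proves (ii).
\end{proof}

\subsection{The minimax rate}

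\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The variable $\Lambda$ is independent of the data and $\E\Lambda\le C$. For the first
version, Lemma~\ref{lem:est} and Jensen's inequality give
\[
\sup_x\E e(x)\le C\Psi_2(n)+C\Psi_1(n)^\gamma\le C\Psi_\gamma(n).
\]
For the second version, they give $\E\|e\|_\infty\le C\Psi_\gamma(n/\log n)+C/n$. Apply
Proposition~\ref{prop:oracle}(i), and note that $\sqrt{\log n/n}\le Cr_n(\beta_\ell)$.
\end{proof}

All our lower bounds use one reduction. Fix a noise density allowed in $\mathcal P$. For
$\theta=(\mu,S)$ with $\mu\in\R^k$ and $S$ symmetric, let $\nu_\theta$ be the law of
$\mu+e^{S/2}W$. Here $\mu$ perturbs $f$, the trace of $S$ perturbs $\ell$, and the
traceless part of $S$ perturbs $H$.

\begin{lemma}\label{lem:reduce}
Let $\mathcal V$ be a finite set of parameters containing $0$. Let $\beta$ be the largest
smoothness index among the components $f,\ell,H$ that it perturbs. Suppose that
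$\mathrm{KL}(\nu_0,\nu_\theta)\le C\|\theta\|^a$ for small $\theta$ in the span of
$\mathcal V$, and that a family $\mathcal K$ of sets satisfies
\begin{equation}\label{eq:local}
\max_{v\in\mathcal V}|\nu_{tv}(E)-(1-\alpha)|\ge ct^b
\qquad\text{for all }E\in\mathcal K\text{ and }0<t\le t_0,
\end{equation}
where $a,b,t_0>0$. Then every procedure with values in $\mathcal K$ satisfies, for large
$n$,
\[
\cR_1\ge c\,n^{-b\beta/(a\beta+d)},\qquad
\cR_\infty\ge c\,(n/\log n)^{-b\beta/(a\beta+d)} .
\]
\end{lemma}

\begin{proof}
Let $X$ be uniform, and partition $[0,1]^d$ into cubes $I_j$ of side $h$. Let
$0\le\psi_j\le1$ be rescaled copies of one smooth function, supported inside $I_j$ and
equal to $1$ on its core, the concentric cube of side $h/2$. Put $t=c_1h^\beta$. Draw
independent uniform labels $\omega_j\in\mathcal V$ and set
\[
(f(x),\log\Sigma(x))=t\sum_j\psi_j(x)\,\omega_j .
\]
For small $c_1$, all these distributions belong to $\mathcal P$.

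Condition on the design, and let $N_j$ be the number of points in $I_j$. Let $p_{j,v}$ be
the joint density of their responses when $\omega_j=v$. Jensen's inequality and the bound
$\int p\log_+(p/q)\le\mathrm{KL}(p,q)+1$ give
\[
A_j:=\int\min_vp_{j,v}
\ge\exp\Big(-\sum_v\big(\mathrm{KL}(p_{j,0},p_{j,v})+1\big)\Big)
\ge c\exp(-Ct^aN_j),
\]
with constants that do not depend on $c_1$.

Given the data and the auxiliary randomness, the labels are independent. Every value of
$\omega_j$ has posterior probability at least $\pi_j=\min_vp_{j,v}/\sum_vp_{j,v}$. Given
the design alone, the $\pi_j$ are independent with means $A_j/|\mathcal V|$. At a point
$x$ in the core of $I_j$, the response has law $\nu_{t\omega_j}$. By \eqref{eq:local},
$\Delta(x)\ge ct^b$ with posterior probability at least $\pi_j$.

For $\cR_1$, take $1/h=\lceil n^{1/(a\beta+d)}\rceil$. Then
$\E A_j\ge c\exp(-Ct^anh^d)\ge c$. So $\E\Delta(x)\ge ct^b$ on the cores, whose total
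volume is $2^{-d}$.

For $\cR_\infty$, take $1/h=\lceil(n/\log n)^{1/(a\beta+d)}\rceil$. By convexity and
$\sum_jN_j=n$, we have $\sum_jA_j\ge ch^{-d}n^{-Cc_1^a}$. This tends to infinity if $c_1$
is small. Choose one point $x_j$ in each core. The probability that
$\max_j\Delta(x_j)<ct^b$ is at most $\E\prod_j(1-A_j/|\mathcal V|)$, which tends to $0$.
To pass to the essential supremum, give all the $x_j$ the same offset within their cores
and integrate over that offset.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $W$ be standard Gaussian, with density $\varphi$, so that $a=2$ in
Lemma~\ref{lem:reduce}. We verify \eqref{eq:local} for all convex sets $E$. Put
$c_0=\min(\alpha,1/2-\alpha)/2$. If $|\nu(E)-(1-\alpha)|\ge c_0$, the choice $v=0$
suffices. We may therefore assume that $1/2+c_0\le\nu(E)\le1-c_0$.

By the separation theorem, $E$ contains $\Ball_{r_1}$ for some $r_1=r_1(\alpha)>0$. Let
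$\rho_E:\Sph\to[r_1,\infty]$ be its radial function. Choose $r_2$ with
$\nu(\Ball_{r_2})\ge1-c_0/2$. Since $\nu(\Ball_{r_2}\setminus E)\ge c_0/2$, we have
$\rho_E\le r_2$ on a fraction at least $c_0/2$ of the sphere. Integration along rays now
gives
\begin{align}
\int_E(\|y\|^2-k)\,\varphi(y)\,dy
&=-(2\pi)^{-k/2}\int_\Sph\rho_E^{k}\,e^{-\rho_E^2/2}\,d\sigma\le-c,\label{eq:I1}\\
\int_E\big(\|y\|^4-(k+2)\|y\|^2\big)\varphi(y)\,dy
&=-(2\pi)^{-k/2}\int_\Sph\rho_E^{k+2}e^{-\rho_E^2/2}\,d\sigma\le-c,\label{eq:I2}
\end{align}
where the integrands on the right vanish when $\rho_E=\infty$. The density of $\nu_\theta$
is a smooth function of $\theta$ with values in $L^1$, so Taylor remainders are uniform in
$E$.

\emph{Determinant.} For $v=(0,I_k)$, the derivative of $\nu_{tv}(E)$ at $t=0$ is half of
\eqref{eq:I1}. Thus \eqref{eq:local} holds with $\mathcal V=\{0,v\}$ and $b=1$.

\emph{Mean.} Let $v_i=(e_i,0)$, where $(e_i)$ is the standard basis. The second
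derivatives of $\nu_{tv_i}(E)$ at $t=0$ add up to \eqref{eq:I1}. Hence
\begin{equation}\label{eq:lap}
\sum_i\big(\nu_{tv_i}(E)+\nu_{-tv_i}(E)-2\nu_0(E)\big)\le-ct^2+Ct^3 .
\end{equation}
Thus \eqref{eq:local} holds with $\mathcal V=\{0\}\cup\{\pm v_i\}_i$ and $b=2$.

\emph{Shape.} Let $v_i=(0,S_i)$, where $(S_i)$ is a Frobenius-orthonormal basis of the
traceless symmetric matrices. The second derivative at $t=0$ of the density of
$\nu_{tv_i}$ is
\[
\Big(\tfrac14(y^\top S_iy)^2-\tfrac12y^\top S_i^2y\Big)\varphi(y).
\]
By Parseval's identity, $\sum_i(y^\top S_iy)^2=(1-1/k)\|y\|^4$. The matrix $\sum_iS_i^2$
commutes with all orthogonal matrices and has trace $(k-1)(k+2)/2$, so it equals
$\frac{(k-1)(k+2)}{2k}I_k$. The second derivatives of $\nu_{tv_i}(E)$ therefore add up to
$(k-1)/(4k)$ times \eqref{eq:I2}. This gives \eqref{eq:lap} again, and \eqref{eq:local}
holds with $b=2$.

Apply Lemma~\ref{lem:reduce} with $\beta=\beta_\ell,\beta_f,\beta_H$ in turn, and take the
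largest of the three bounds.
\end{proof}

\subsection{Lower bounds for ellipsoids}

\begin{proof}[Proof of Proposition~\ref{prop:mah}]
Let $\Ball_q$ have standard Gaussian measure $1-\alpha$. Choose smooth functions
$\chi_1,\chi_2$ with compact support in $(0,\infty)$ such that
\[
\chi_1(q)=\chi_2(q)=1,\qquad
\int\chi_1(r)r^{k+1}e^{-r^2/2}\,dr=\int\chi_2(r)r^{k+3}e^{-r^2/2}\,dr=0 .
\]
For a small fixed $c_0>0$, set
\[
p(w)=\varphi(w)\big(1+c_0w_1\chi_1(\|w\|)+c_0w_1w_2\chi_2(\|w\|)\big).
\]
This is a smooth positive density with mean $0$, covariance $I_k$ and
$\nu(\Ball_q)=1-\alpha$. Its logarithm has a bounded Hessian. Hence
$\theta\mapsto\mathrm{KL}(\nu_0,\nu_\theta)$ is $C^2$ near its minimum at $0$, and we may
take $a=2$.

For $v=(\mu,S)$, the divergence theorem gives
\[
\frac{d}{dt}\nu_{tv}(\Ball_q)\Big|_{t=0}
=-q^{k-1}\int_\Sph p(qu)\Big\langle\mu+\frac q2Su,u\Big\rangle\,d\sigma(u).
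\]
This is nonzero for each of $v=(0,I_k)$, $v=(e_1,0)$ and $v=(0,e_1e_2^\top+e_2e_1^\top)$.

Let $\mathcal K$ consist of the sets $g\Ball_r$ with $|g|\le c_2$ and $r\in[0,\infty]$.
Suppose that $|\nu(g\Ball_r)-(1-\alpha)|\le c_2$. For small $c_2$, this forces $r$ to be
close to $q$. By continuity, the derivative of $t\mapsto\nu_{tv}(g\Ball_r)$ then stays
bounded away from zero for small $t$. Thus \eqref{eq:local} holds for $\mathcal K$ with
$\mathcal V=\{0,v\}$ and $b=1$.

Now run the $\cR_1$ argument of Lemma~\ref{lem:reduce} with the loss
$\Delta(x)+t\one\{C_\alpha(x)\notin\mathcal K\}$. Whatever set is returned, this loss is
at least $ct$ for one of the two labels. Its integrated expectation is therefore at least
$ct$. In that construction $f$ and $\log\Sigma$ are uniformly $O(t)$, so consistency gives
$\P(C_\alpha(X)\notin\mathcal K)\to0$. The added term thus contributes $o(t)$, and
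$\cR_1\ge ct$. The three choices of $v$ give the three terms of $\Psi_1(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ell}]
Let $\nu$ be the equal mixture of a centered isotropic Gaussian and the uniform law on
$\Ball_q$. Choose the ratio of their scales so that the Gaussian gives mass $1-2\alpha$ to
$\Ball_q$, and the overall scale so that the covariance is $I_k$. Then
$\nu(\Ball_q)=1-\alpha$.

A perturbation of size $\|\theta\|$ changes $\log p(y)$ by $O(\|\theta\|(1+\|y\|^2))$,
except on a shell of volume $O(\|\theta\|)$ where the change is bounded. So we may take
$a=1$ in Lemma~\ref{lem:reduce}. Since both components are Lipschitz in $\theta$ for the
total variation distance, so is $\nu_\theta$ near $0$.

We claim that, for all small $t$ and all ellipsoids $E$,
\begin{equation}\label{eq:claim}
\sup\big\{|\nu(gE)-(1-\alpha)|:\det g=1,\ |g|\le t\big\}\ge ct .
\end{equation}
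By the polar decomposition and the rotation invariance of $\nu$, each such $\nu(gE)$
equals $\nu_\theta(E)$ for some $\theta=(\mu,S)$ with $\tr S=0$ and $\|\theta\|\le Ct$.
By the Lipschitz property, \eqref{eq:claim} implies \eqref{eq:local} with $b=1$, where
$\mathcal V$ is a sufficiently fine fixed net of $\{\tr S=0,\ \|\theta\|\le C\}$.
Lemma~\ref{lem:reduce} then proves the proposition.

Suppose that \eqref{eq:claim} fails. Then there are $t_i\to0$ and ellipsoids $E_i$ for
which the supremum is $o(t_i)$. Write $E_i=\{\Pi_i\le0\}$, where $\Pi_i$ is a convex
quadratic polynomial whose coefficient vector has unit norm. Along a subsequence,
$\Pi_i\to\Pi\ne0$, and $\nu(\Pi\le0)=1-\alpha$. Decompose
\[
\Pi(w)=a_1\|w\|^2+a_0+\Theta(w),\qquad \Theta(w)=\langle b+Bw,w\rangle,
\]
with $B$ symmetric and traceless. The function $\Theta$ has mean zero on every centered
sphere. Below, $t=c't_i$ for a small constant $c'$. In each case we find a
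volume-preserving affine flow $g_t$ with $|\nu(g_tE_i)-\nu(E_i)|\ge ct$, which is a
contradiction.

\emph{Case 1: $\Theta\ne0$.}
Let $g_t$ be the flow of the divergence-free field $b+Bw$. For a smooth radial density
$\pi$ with $\nabla\pi(w)=-\omega(\|w\|)w$ and $\omega\ge0$,
\begin{equation}\label{eq:flow}
\frac{d}{dt}\int_{g_tE_i}\pi=-\int_{g_tE_i}\Theta(w)\,\omega(\|w\|)\,dw .
\end{equation}
On a centered sphere, $\{\Pi\le0\}$ is a sublevel set of $\Theta$. The integral of
$\Theta$ over it is therefore nonpositive, and it is negative if $\Pi$ takes both signs on
that sphere. This happens for a nonempty open set of radii. Indeed, $\Pi$ is nonconstant
on every centered sphere. So the radii at which it takes a negative value, and those at
which it takes a positive value, form two nonempty open sets covering $(0,\infty)$, and
these must intersect. For the Gaussian component, \eqref{eq:flow} thus converges to a
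positive limit, uniformly over times in $[0,t]$.

On each centered sphere of radius at most $2q$, the set $g_tE_i$ lies between two sublevel
sets of $\Theta$ whose levels differ by $o(1)$, uniformly in the radius and the time.
Either $\Theta\le o(1)$ on this set, or $\Theta\ge-o(1)$ on its complement. In both cases
the integral of $\Theta$ over the set is at most $o(1)$. Apply \eqref{eq:flow} to smooth
nonincreasing radial approximations of the uniform density, with $\omega$ supported in
$[q/2,2q]$ and of bounded integral. The uniform component then decreases by at most
$o(t)$. Hence $\nu(g_tE_i)-\nu(E_i)\ge ct$.

\emph{Case 2: $\Theta=0$.}
Then $\{\Pi\le0\}=\Ball_q$. We can write $E_i=h_i\Ball_q$, where $h_i$ has a symmetric
linear part and $d_i=|h_i|\to0$. The radial function of $h\Ball_q$ is smooth in $h$ near
the identity. Its differential there is
\[
(b,B)\longmapsto\big(u\mapsto\langle b,u\rangle+q\langle Bu,u\rangle\big),
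\]
which is injective when $B$ is restricted to be symmetric. Call its range $\mathcal Z$,
and let $q+z_i$ be the radial function of $E_i$.

A function $y\in\mathcal Z$ of mean zero corresponds to a traceless $B$, and hence to a
volume-preserving flow $g_t$. The radial function of $g_tE_i$ is $q+z_i+ty+o(t)$,
uniformly on $\Sph$. The Gaussian component changes by $o(t)$, because $y$ has mean zero.
Computing the uniform component in polar coordinates gives, for a constant $c_3>0$,
\begin{equation}\label{eq:kink}
\nu(g_tE_i)-\nu(E_i)
=c_3\int_\Sph\big(\min\{z_i+ty,0\}-\min\{z_i,0\}\big)\,d\sigma+o(t).
\end{equation}
If $d_i=o(t_i)$ along a subsequence, take any nonzero $y\in\mathcal Z$ of mean zero. The
right side is then $c_3t\int\min\{y,0\}\,d\sigma+o(t)\le-ct$.

Otherwise $d_i\ge ct_i$ for large $i$, and along a subsequence $z_i/d_i$ converges
uniformly to some nonzero $z\in\mathcal Z$. Let $p_{\rm in},p_{\rm out}>0$ be the one-sided
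limits of $p$ at radius $q$. Then
\[
\nu(E_i)-(1-\alpha)=d_iq^{k-1}
\Big(p_{\rm out}\int_\Sph z_+\,d\sigma-p_{\rm in}\int_\Sph z_-\,d\sigma+o(1)\Big).
\]
The left side is $o(d_i)$, so $z$ takes both signs. Its zero set is $\sigma$-null: it is
empty if $k=1$, and $z$ is analytic and nonzero if $k\ge2$. Take $y=z-\bar z$, where
$\bar z$ is the mean of $z$. By concavity, the integrand in \eqref{eq:kink} is at most
$ty\one_{z_i<0}$. Therefore
\[
\nu(g_tE_i)-\nu(E_i)\le c_3t\int_{\{z<0\}}(z-\bar z)\,d\sigma+o(t)\le-ct .
\]
This proves \eqref{eq:claim}.
\end{proof}

\end{document}
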